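# The price of batching in federated and differentially private estimation of KL divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated service can detect drift by estimating the KL divergence between a public reference and its clients' data. The FedPriKL protocol of Biswas, Cormode, Maple and Scott splits the clients into $T$ batches and privatizes each batch separately. It is unbiased for the average divergence of the batches, which differs from the divergence of the population. We determine how much of this bias any protocol of this kind can remove, with matching bounds for the uniform reference. At a constant privacy level, bounded error requires $\exp(\Omega(T^{1/3}))$ bits per client, and this exponent is attained. Below the threshold we find the optimal error up to an additive constant. With communication polynomial in $T$ it is about $\frac14\ln T$, while every tuning of FedPriKL has error at least about $\frac12\ln T$. The lower bound holds even though the batches are random and each has a trusted aggregator.

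## I. Introduction

A service that trains models on client data must notice when that data changes. A natural statistic is the Kullback–Leibler (KL) divergence $D_{\rm KL}(\Pi\|P)$ between a public reference $\Pi$ and the empirical distribution $P$ of the population. It should be estimated with short messages and under differential privacy (DP).

FedPriKL [1] addresses this task by dividing the clients into $T$ disjoint batches. Each batch securely sums a few counts. A trusted aggregator transforms these sums and adds noise, one batch at a time, and the server averages the results. As [1] shows, the output has mean $\frac1T\sum_t D_{\rm KL}(\Pi\|P_t)$, where $P_t$ is the distribution of batch $t$. This differs from the target because a symbol that is rare in the population is absent from most batches.

Since the batches are random samples of one population, one might hope that better messages or better post-processing would remove the bias. In this paper, we find how far that is possible. Let $B$ be the smaller of the domain size and the number of bits sent by a client. The answer depends on one quantity, the *resolution*

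$$\sigma(k)=\frac{T}{k^2}\,\ln\!\Big(1+\frac1\varepsilon\sqrt{\frac kT}\Big),\qquad\text{evaluated at }k=\ln B. \tag{1}$$

Informally, the server cannot tell apart population counts that are smaller than $\sigma$.

We make three contributions.

- We give a pure DP protocol whose error is $O(e^{-\Omega(1/\sigma)})$ for small $\sigma$ and $\frac12\ln(\sigma/\ln\sigma)+O(1)$ for large $\sigma$, apart from a sampling term that decays polynomially in $B$.
- We prove matching lower bounds for arbitrary randomized encoders, arbitrary aggregators and approximate DP. For pure DP, the bound in terms of the domain size also survives unlimited interaction.
- We deduce how many batches a system can afford. The optimal error tends to zero exactly when $T=o(T^*)$, where
$$T^*=\frac{\ln^2B}{\ln\big(1+1/(\varepsilon^2\ln B)\big)}. \tag{2}$$
For constant $\varepsilon$, this is $\Theta(\ln^3B)$.

## II. Related Work

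The closest lower bounds concern the extreme values of $T$. McGregor et al. [4] separate two-party DP from central DP, using a product structure of transcripts that we also use. Chen et al. [5] prove linear error for counting distinct elements in the non-interactive local model, where each party has one record. They also use moment matching with filler records, as we do. Further local lower bounds for functionals appear in [6]. Parties with many records are studied for regression in [7], and the communication cost of secure frequency estimation in [8]. We know of no earlier bound that gives the optimal error for random batches as their number varies.

Our messages are subsampled parities with randomized response, as in the sketch of Pagh and Stausholm [9]. Private sketches degrade when many are merged [11], and the merge rules of Hehir et al. [10] lose signal exponentially in the number of sketches. Writing a concave function of counts as a mixture of exponentials is an idea that Cohen [12] used for sketching.

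Extrapolation from a subsample, with a logarithmic gain, is known from unseen-species estimation [15]. Complex analysis is used for this purpose in population recovery [13], [17]. The cube-root exponent also occurs in noisy population recovery [13], [14], where the noise channel is fixed. Our lower bound must handle every private channel, including those that act jointly on all symbols.

The moment-matching method is standard [16]. We add two ingredients. Privacy bounds the growth of the output law when a symbol's frequency is made complex. Secure aggregation bounds the second derivatives of that law, summed over all symbols, by the message length.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $N,\ T,\ d$ | Numbers of clients, batches and symbols |
| $b,\ B$ | Bits per client, and $\min\{b,d\}$ |
| $h(x)$ | Population count of symbol $x$ |
| $\sigma(k)$ | Resolution, defined in (1) |
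| $\zeta$ | Sampling term $\ln N/(\varepsilon B^{1/3})$ |
| $\mathcal E$ | Optimal worst-case error |
| $c,\ C$ | Positive absolute constants |

## III. Preliminaries and Background

### A. Distributions and divergences

Each of $N$ clients holds one record from a domain $\mathcal X$ of size $d$, and $\Pi$ is uniform on $\mathcal X$. As suggested in [1], we keep the divergence finite by add-one smoothing, $P(x)=(h(x)+1)/(N+d)$. The target is

$$D=D_{\rm KL}(\Pi\|P)=\ln\Big(1+\frac Nd\Big)-\frac1d\sum_{x}\ln(1+h(x)). \tag{3}$$

It lies in $[0,\ln(1+N)]$. We write $\|\nu\|$ for the total variation norm of a signed or complex measure, so a probability measure has norm one.

### B. Privacy standards

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP [2] if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ whenever $X$ and $X'$ differ in one record. If they differ in $j$ records, *group privacy* gives the same inequality with parameters $(j\varepsilon,\ je^{(j-1)\varepsilon}\delta)$.

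Throughout, we assume $0<\varepsilon\le1$, $\ 0\le\delta\le\varepsilon/\sqrt T$, $\ b,d\ge9$ and $N\ge dT$.

### C. Federated computation

**Definition III.1 (Batched protocol).** Public coins assign each client independently and uniformly to one of the batches $C_1,\dots,C_T$. All of the following steps may depend on public coins.

1. Each client in $C_t$ applies its own randomized map to its record. The result lies in an abelian group $G_t$ with at most $2^b$ elements.
2. Secure aggregation [3] delivers the sum of these messages to the aggregator of batch $t$. The aggregator applies any randomized map and releases the result $Y_t$.
3. The server computes an estimate $\hat D$ from $Y_1,\dots,Y_T$.

Private coins of different parties are independent. For each value of the public coins, $(Y_1,\dots,Y_T)$ must be $(\varepsilon,\delta)$-DP. The *error* is the maximum of $\mathbb E|\hat D-D|$ over datasets, and $\mathcal E$ is its infimum over protocols.

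FedPriKL with $m$ sampled points per batch has this form, with $b=m\lceil\log_2(N+1)\rceil$. It names a single aggregator, but that aggregator never combines two batches before adding noise. Pooling all batches before adding noise is the case $T=1$.

We also consider a stronger model. In an *interactive* protocol, each aggregator sees all records in its batch. The aggregators exchange discrete public messages for any finite number of rounds, and the whole transcript must be $(\varepsilon,0)$-DP.

### D. Classical tools

**(T1) Duality** [16]. Let $g$ be continuous on a compact interval, at uniform distance $E^*$ from the polynomials of degree at most $L$. Then two probability measures on the interval have the same first $L$ moments and give integrals of $g$ that differ by $2E^*$.

**(T2) Markov's inequality** [18]. On an interval of length $R$, a polynomial $f$ of degree at most $L$ satisfies $\sup|f'|\le(2L^2/R)\sup|f|$.

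**(T3) Random walks.** A sum of $V\ge1$ independent uniform signs takes each feasible value $a$ with probability at least $(2V)^{-1/2}e^{-a^2/V}$. This follows from the entropy bound on binomial coefficients [19, Lemma 17.5.1].

## IV. DP Estimator of the Population Divergence

*Overview.* All batches report noisy parities for the same symbols. Multiplying the reports of $j$ batches simulates one batch that holds a fraction $j/T$ of the population. Averaging over all choices of the $j$ batches controls the noise. Extrapolation then gains a further factor of $\ln B$, giving resolution about $T/(j\ln B)$. Longer proofs in this section and the next are in the appendix.

Put $\varphi_q(h)=1-(1-q)^h$ and $\omega(q)=1/|\ln(1-q)|$. Note that $\omega(q)\le1/q$.

**Fact IV.1.** For $h\ge0$, we have $\ln(1+h)=\int_0^1\varphi_q(h)\,\omega(q)\,dq$.

*Proof.* Both sides vanish at $h=0$ and have derivative $\int_0^1(1-q)^h\,dq=1/(1+h)$. ∎

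### A. Baseline: averaging the batch divergences

FedPriKL adds a smoothing constant $s_0$ to each batch count. No choice of this constant removes the bias.

**Fact IV.2.** Fix $T\ge2$ and $s_0>0$. As $d\to\infty$ and $N/d\to\infty$, the worst-case bias of FedPriKL stays bounded away from zero. It is eventually at least $\frac12\ln(T/\ln T)-2$.

*Proof.* Let $d-1$ symbols occur $h$ times each, and give all other records to the last symbol. By (3) and its analogue for a batch, the bias tends to
$$\beta(h)=\ln(1+h)-\ln T-\mathbb E\ln\big(s_0+{\rm Bin}(h,1/T)\big).$$
If $\beta(0)=0$, then $s_0=1/T$ and $\beta(1)=\ln2-\frac1T\ln(1+T)>0$. This proves the first claim.

If $s_0<T^{-2}$, then $\beta(0)>\ln T$. Otherwise $h=\lfloor T/\ln T\rfloor$ gives
$$\beta(h)-\beta(0)\ge\ln(1+h)-\tfrac hT\ln(1+1/s_0)\ge\ln(T/\ln T)-3.$$
One of the two biases is at least half of this in absolute value. ∎

### B. Combining batches and extrapolating

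A subsample of rate $p$ gives access to $\varphi_q$ for $q\le p$. The next two lemmas build the logarithm from these functions.

**Lemma IV.3.** Let $0<p<q\le1$, let $r\ge1$ be an integer, and put $q_i=p/(1+i/r)$. There are reals $c_1,\dots,c_r$ with $\sum_i|c_i|\le2e^{4r}$ such that, for all integers $h\ge0$,
$$\Big|\varphi_q(h)-\sum_{i=1}^rc_i\varphi_{q_i}(h)\Big|\le4\min\{1,qh\}\,e^{-rp/(3q)}.$$

**Lemma IV.4.** Let $0<p\le1$, let $r\geq1$ be an integer, and suppose $s=9/(rp)\le N$. There are a constant $a_0$ and a signed measure $\kappa$ on $(0,p]$, with $\|\kappa\|=O(e^{4r}\ln N)$, such that
$$\Big|\ln(1+h)-a_0-\int\varphi_q(h)\,d\kappa(q)\Big|\le\frac1N+\beta\qquad(h=0,\dots,N).$$
Here $\beta$ may be chosen as any of the following:

- $0$, if $p=1$;
- $2se^{-3/s}$;
- $\frac12\ln(s/\ln s)+O(1)$, if $s\ge3$.

The protocol uses $k=\ln B$ and
$$y=\frac1\varepsilon\sqrt{\frac kT},\qquad M=\ln(1+y). \tag{4}$$
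Its remaining parameters are
$$r=\Big\lceil\frac k{32}\Big\rceil,\quad j=\min\Big\{T,\max\Big\{1,\Big\lfloor\frac k{25M}\Big\rfloor\Big\}\Big\},\quad p=\frac jT,\quad\theta=\tanh\frac\varepsilon4.$$
Then $s\le9T\le N$. Take $a_0$ and $\kappa$ from Lemma IV.4 with the smallest available $\beta$.

**Algorithm 1.**

1. *Public coins.* Choose distinct symbols $x_1,\dots,x_B$ uniformly at random. Draw $q_1,\dots,q_B$ independently from $|\kappa|/\|\kappa\|$, and let $\gamma_i\in\{\pm1\}$ be the sign of $\kappa$ at $q_i$.
2. *Clients.* Messages lie in $\mathbb Z_2^B$. A client holding $x_i$ sends the $i$th unit vector with probability $q_i/(2p)$. In all other cases a client sends zero.
3. *Aggregator $t$.* Convert each bit $a$ of the sum to the sign $(-1)^a$. Flip each sign independently with probability $(1-\theta)/2$. Release the results $Y_{t,1},\dots,Y_{t,B}$.
4. *Server.* Compute
$$U_i=\theta^{-j}\binom Tj^{-1}\sum_{J\subseteq[T],\,|J|=j}\ \prod_{t\in J}Y_{t,i},$$
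and output
$$\hat D=\ln\Big(1+\frac Nd\Big)-a_0-\frac{\|\kappa\|}B\sum_{i=1}^B\gamma_i(1-U_i).$$

**Privacy analysis.** Replacing a record changes at most two bits of one batch's sum. Each bit is released with likelihood ratio at most $(1+\theta)/(1-\theta)=e^{\varepsilon/2}$. Hence Algorithm 1 is $(\varepsilon,0)$-DP.

**Utility analysis.** A single product of $j$ rescaled reports has second moment $\theta^{-2j}$. The average over all products behaves much better.

**Lemma IV.5.** Given $x_i$ and $q_i$, we have $\mathbb EU_i=(1-q_i)^{h(x_i)}$ and $\mathbb EU_i^2\le\big(1+j/(T\theta^2)\big)^j$.

**Theorem IV.6.** Let $\sigma=\sigma(\ln B)$ and $\zeta=\ln N/(\varepsilon B^{1/3})$. The error of Algorithm 1 is at most
$$O(\zeta)+\begin{cases}Ce^{-c/\sigma}&\text{if }\sigma\le3,\\ \frac12\ln(\sigma/\ln\sigma)+C&\text{if }\sigma\ge3.\end{cases}$$

**Complexity analysis.** Each client sends $B$ bits, and each aggregator flips $B$ coins. The sum in $U_i$ is the coefficient of $z^j$ in $\prod_t(1+Y_{t,i}z)$, so it takes $O(Tj)$ arithmetic operations.

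## V. Analysis of the Optimal Error

We now show that no batched protocol does better.

**Theorem V.1.** Let $k\ge\max\{4,\ln(BT/\varepsilon)\}$, $N\ge6dTk$ and $\sigma=\sigma(k)$. Then
$$\mathcal E\ge ce^{-C/\sigma}-O(\ln N/B).$$
If $\sigma\ge3$, then also
$$\mathcal E\ge\tfrac12\ln(\sigma/\ln\sigma)-C-O(\ln N/B).$$
With $B=d$, both bounds hold for interactive protocols.

**Theorem V.2.** Suppose $B\ge T/\varepsilon$ and $N\ge12dT\ln B$, and let $\sigma=\sigma(\ln B)$. Then
$$ce^{-C/\sigma}-O(\zeta)\le\mathcal E\le Ce^{-c/\sigma}+O(\zeta)\qquad\text{if }\sigma\le3,$$
$$\mathcal E=\frac12\ln\frac\sigma{\ln\sigma}+O(1+\zeta)\qquad\text{if }\sigma\ge3.$$

*Proof.* Combine Theorem IV.6 with Theorem V.1 at $k=2\ln B$, using $\sigma/4\le\sigma(2\ln B)\le\sigma$. ∎

**Corollary V.3.** Take any sequence of parameters that satisfies the hypotheses of Theorem V.2 and has $\zeta\to0$. With $T^*$ as in (2), $\mathcal E$ tends to zero if and only if $T=o(T^*)$. It stays bounded if and only if $T=O(T^*)$.

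In this setting, for constant $\varepsilon$, bounded error needs both $b$ and $d$ to be $\exp(\Omega(T^{1/3}))$. If $B$ is polynomial in $T$, then $\mathcal E=(\frac14+o(1))\ln T$. So the bias bound of Fact IV.2 can be halved, and cannot be reduced further.

We now set up the proof of Theorem V.1. Define $y$ and $M$ by (4), using the value of $k$ in that theorem. Then $M\le\ln(1+\sqrt k)+\ln(1/\varepsilon)\le2k$. Put
$$\rho=TM/16,\qquad R_0=\rho/2,\qquad L=\lceil16k\rceil.$$

Choose a filler symbol $\bot$, and let $x$ range over the other $d-1$ symbols. For $\lambda\in[1,1+R_0]^{d-1}$, set $P_\lambda(x)=\lambda_x/N$ and put the remaining mass on $\bot$. The assumption on $N$ gives $P_\lambda(\bot)\ge1/2$. The records are drawn independently from $P_\lambda$.

Fix public coins for which every batch has at most $2N/T$ clients. The law of $Y_t$ is a polynomial in $\lambda$. Let $Q_{t,x}(z)$ be the complex measure obtained by replacing $\lambda_x$ with $\lambda_x+z$, for $z\in\mathbb C$. Define $\Psi_x(z)$ in the same way for the server's whole view. For a batched protocol, $\Psi_x=\bigotimes_tQ_{t,x}$.

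The first lemma uses privacy, and the second adds the limit on communication.

**Lemma V.4.** For $|z|\le\rho$, we have $\|Q_{t,x}(z)\|\le1+3k/T$ and $\|\Psi_x(z)\|\le e^{3k}$. The latter bound also holds for interactive protocols.

**Lemma V.5.** For a batched protocol, $\sum_x\sup_{|z|\le\rho}\|\Psi_x''(z)\|\le54\,bT\,e^{6k}$.

It follows that the server learns little beyond the first $L$ moments of the frequencies.

**Lemma V.6.** Let $\mu_0,\mu_1$ be probability measures on $[1,1+R_0]$ with the same first $L$ moments. In experiment $e\in\{0,1\}$, draw the $\lambda_x$ independently from $\mu_e$. The server's views in the two experiments are within total variation distance $e^{-k}$.

These moments do not determine the divergence. Let $g(\lambda)=\mathbb E\ln(1+{\rm Bin}(N,\lambda/N))$.

**Lemma V.7.** Let $0<R\le R_0$ and $s=R/L^2$. There are probability measures $\mu_0,\mu_1$ on $[1,1+R]$, with the same first $L$ moments, whose gap $\Gamma=|\int g\,d(\mu_1-\mu_0)|$ satisfies

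- (a) $\Gamma\ge\frac1{24}e^{-256/s}$, if $64L\le R\le L^2$;
- (b) $\Gamma\ge\ln(s/\ln s)-O(1)$, if $s\ge3$.

*Remark 1.* The proof applies to every public assignment that is independent of the data and has batches of size at most $2N/T$. This includes equal-size batches.

*Remark 2.* Smoothing does not cause the hardness. The target (3) is the unsmoothed divergence of the dataset with one extra record per symbol, and the aggregators can simulate those extra clients. The lower bound therefore also holds for the unsmoothed divergence of full-support datasets of size $N+d$.

## VI. Concluding Remarks

Privatizing batches separately has a cost that post-processing cannot undo. The bias of FedPriKL can be removed when $T=o(T^*)$, while every protocol has unbounded error when $T/T^*\to\infty$. A system with more batches must leave this model, for example by pooling batch sums before adding noise.

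Our constants are large and unoptimized, so the theorems make no numerical prediction for the experiments in [1]. Open questions include the optimal error for each non-uniform reference, the effect of hiding batch membership from the server, and whether interaction can save communication when $d$ is much larger than $b$.

## Appendix: Additional Proofs

### A. Proof of Lemma IV.3

Put $\xi=1/q-1/2$ and $\xi_i=1/q_i-1/2$, so that $\frac12\le\xi<\xi_i\le2/p$. Define
$$f(z)=\Big[1-\Big(\frac{z-1/2}{z+1/2}\Big)^h\Big]\frac{2z+1}{z+\xi+1},\qquad\mathcal B(z)=\prod_{i=1}^r\frac{z-\xi_i}{z+\xi_i}.$$
Then $f(\xi)=\varphi_q(h)$. Also $f(\xi_i)=a_i\varphi_{q_i}(h)$, where $a_i\in(0,2)$ does not depend on $h$. For ${\rm Re}\,z\ge0$, the bracket has modulus at most $\min\{2,h/|z+1/2|\}$. Hence $|f|\le4\min\{1,qh\}$ on this half-plane.

Integrate $\frac{f(z)}{\mathcal B(z)}\cdot\frac{2\xi}{z^2-\xi^2}$ around the right half-plane. The integrand is $O(|z|^{-2})$ at infinity. On the imaginary axis $|\mathcal B|=1$, and $\frac1{2\pi}\int_{\mathbb R}\frac{2\xi\,dt}{t^2+\xi^2}=1$. So the sum of the residues has modulus at most $\sup|f|$.

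Let $\mathcal B_i$ be $\mathcal B$ without its $i$th factor. Multiplying the sum of the residues by $\mathcal B(\xi)$ gives
$$\Big|f(\xi)-\sum_i\frac{4\xi\xi_i}{(\xi+\xi_i)^2}\frac{\mathcal B_i(\xi)}{\mathcal B_i(\xi_i)}f(\xi_i)\Big|\le|\mathcal B(\xi)|\sup|f|.$$
This defines the $c_i$, and $|c_i|\le2/|\mathcal B_i(\xi_i)|$.

Since $2\xi\ge1/q$ and $\xi+\xi_i\le3/p$,
$$|\mathcal B(\xi)|=\prod_i\Big(1-\frac{2\xi}{\xi+\xi_i}\Big)\le e^{-rp/(3q)}.$$
Finally, $(\xi_i+\xi_l)/|\xi_i-\xi_l|\le4r/|i-l|$ for $l\ne i$. Therefore
$$\sum_i|c_i|\le2\sum_{i=1}^r\frac{(4r)^{r-1}}{(i-1)!\,(r-i)!}=\frac{2(8r)^{r-1}}{(r-1)!}\le2(8e)^r\le2e^{4r}.\qquad∎$$

### B. Proof of Lemma IV.4

Let $\tilde\varphi_q=\varphi_q$ for $q\le p$. For $q>p$, let $\tilde\varphi_q$ be the combination from Lemma IV.3. In both cases,
$$|\varphi_q(h)-\tilde\varphi_q(h)|\le4\min\{1,qh\}\,e^{-3/(sq)}. \tag{5}$$
The range $q<N^{-2}$ contributes at most $h/N^2\le1/N$ to the integral in Fact IV.1.

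For the first two choices of $\beta$, use $\int_{N^{-2}}^1\tilde\varphi_q\,\omega\,dq$. If $p=1$, there is no further error. In general, (5) bounds the further error by $4\int_{3/s}^\infty e^{-u}\,du/u\le2se^{-3/s}$.

Now let $s\ge3$. By (5), $\int_{N^{-2}}^{1/s}\tilde\varphi_q\,\omega\,dq$ approximates the part $q\le1/s$ of the integral within $O(1)$. The remaining part is $\psi(h)=\int_{1/s}^1\varphi_q(h)\,\omega\,dq$.

Put $v=\min\{1,h/s\}$. We claim that $|\psi(h)-\ln(1+sv)|\le1$. For $h\le s$, this holds because $0\le\ln(1+h)-\psi(h)\le h/s$. For $h>s$, it holds because $\psi(s)\le\psi(h)\le\ln s$.

We have $(1-1/e)v\le\varphi_{1/s}(h)\le v$, so (5) gives $0.4v\le\tilde\varphi_{1/s}(h)\le1.2v$. With $\ell=\frac13\ln(1+s)$, it follows that
$$0\le\ln(1+sv)-\tfrac52\ell\,\tilde\varphi_{1/s}(h)\le\ln(1+s/\ell).$$
The left inequality uses $\ln(1+sv)\ge v\ln(1+s)$. The right one uses $1+sv\le(1+s/\ell)e^{\ell v}$.

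Thus $\frac52\ell\,\tilde\varphi_{1/s}+\frac12\ln(1+s/\ell)$ approximates $\psi$ within $\frac12\ln(s/\ln s)+O(1)$.

In each construction, the functions $\tilde\varphi_q$ carry total weight $O(\ln N)$. Lemma IV.3 then gives the bound on $\|\kappa\|$. ∎

### C. Proof of Lemma IV.5

Fix a set $J$ of $j$ batches. Each record equal to $x_i$ independently lands in one of these batches and sends a one with probability $p\cdot q_i/(2p)=q_i/2$. So the product of the unflipped signs over $J$ has mean $(1-q_i)^{h(x_i)}$. The flips multiply this mean by $\theta^j$, which proves the first claim.

For the second claim, condition on the unflipped signs. For two sets $J,J'$, the product $\prod_{t\in J}Y_{t,i}\prod_{t\in J'}Y_{t,i}$ has mean at most $\theta^{|J\triangle J'|}$. Take $J,J'$ independent and uniform. Any fixed set $I$ lies in $J'$ with probability at most $(j/T)^{|I|}$. Hence
$$\mathbb EU_i^2\le\mathbb E\,\theta^{-2|J\cap J'|}\le\mathbb E\sum_{I\subseteq J\cap J'}\theta^{-2|I|}\le\Big(1+\frac j{T\theta^2}\Big)^j.\qquad∎$$

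### D. Proof of Theorem IV.6

*Bias.* By (3) and Lemmas IV.4 and IV.5, the bias is at most $1/N+\beta$. If $j=T$, then $\beta=0$. Otherwise $j\ge k/(50M)$, so
$$s=\frac{9T}{rj}\le14400\,\frac{TM}{k^2}=14400\,\sigma.$$
If $\sigma\le3$ or $s<3$, the second choice of $\beta$ gives the stated bound. In the remaining case the third choice does.

*Variance.* We have $\theta\ge\varepsilon/5$ and $M\ge y/(1+y)$. If $j\le k/(25M)$, then
$$1+\frac j{T\theta^2}\le1+\frac{y^2}M\le(1+y)^2,$$
so $\mathbb EU_i^2\le e^{2Mj}\le B^{2/25}$. Otherwise $j=1$ and $\mathbb EU_i^2\le26/\varepsilon^2$.

Given $x_1,\dots,x_B$, the terms $\gamma_i(1-U_i)$ are independent, since they involve disjoint sets of records and independent coins. Their conditional means are nonpositively correlated, since the symbols are sampled without replacement. Also $\|\kappa\|=O(B^{1/8}\ln N)$. The standard deviation of $\hat D$ is therefore
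$$O\big(\varepsilon^{-1}B^{1/8+1/25-1/2}\ln N\big)=O(\zeta).\qquad∎$$

### E. Proof of Lemma V.4

Write $Q=Q_{t,x}(0)$. For $J\subseteq C_t$ and $v\in\{x,\bot\}^J$, let $Q_v$ be the law of $Y_t$ when the records in $J$ are set to $v$ and the others are drawn from $P_\lambda$. Expanding the product of the record distributions gives
$$Q_{t,x}(z)=Q+\sum_{J\ne\emptyset}\Big(\frac zN\Big)^{|J|}\sum_{v\in\{x,\bot\}^J}(-1)^{\#\{i:\,v_i=\bot\}}(Q_v-Q).$$
We may subtract $Q$ inside the inner sum because its signs add to zero.

Let $j=|J|$. By group privacy in both directions, $|Q_v-Q|$ is at most $(e^{j\varepsilon}-1)Q$ plus a measure of mass at most $2je^{j-1}\delta$. We have $e^{j\varepsilon}-1\le4^j\varepsilon$ and $2je^{j-1}\le4^j$. There are $2^j$ choices of $v$, and
$$\sum_{J\ne\emptyset}(8|z|/N)^{|J|}\le e^{16\rho/T}-1=y.$$
So we can write $Q_{t,x}(z)=(1+\phi)Q+\chi$, where $\phi$ is a function with $|\phi|\le\varepsilon y$ and $\chi$ is a measure with $\|\chi\|\le\delta y$.

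Both $Q_{t,x}(z)$ and $Q$ have total mass one, so $|\int\phi\,dQ|\le\delta y$. The inequality $a\le(1+a^2)/2$ gives
$$|1+\phi|\le1+{\rm Re}\,\phi+|\phi|^2/2. \tag{6}$$
Since $\varepsilon^2y^2=k/T$ and $\delta y\le\sqrt k/T$, we obtain
$$\|Q_{t,x}(z)\|\le1+\varepsilon^2y^2/2+2\delta y\le1+3k/T.$$
Multiplying over the batches gives $\|\Psi_x(z)\|\le e^{3k}$.

*Interactive protocols.* The probability of a transcript $\pi$ factors as $\prod_tf_t(\pi,X_{C_t})$, where $f_t$ is the product of the probabilities of the messages sent by aggregator $t$. Consider any transcript that can occur. By pure DP, each $f_t(\pi,\cdot)$ is positive and changes by a factor of at most $e^\varepsilon$ when one record changes. Applying the expansion above to each factor gives
$$\Psi_x(z)(\pi)=\Psi_x(0)(\pi)\prod_t(1+\phi_t(\pi)),\qquad|\phi_t|\le\varepsilon y.$$

Take expectations under $\Psi_x(0)$. For every $S\subseteq[T]$, we claim that $\mathbb E\prod_{t\in S}(1+{\rm Re}\,\phi_t)=1$. This quantity is the total mass of the output when each batch in $S$ is given the real part of its complex input measure, and the other batches are given their true input laws. Each of these input measures has mass one, which proves the claim.

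Now (6) and expansion of the product give
$$\|\Psi_x(z)\|\le\mathbb E\prod_t\Big((1+{\rm Re}\,\phi_t)+\frac k{2T}\Big)=\Big(1+\frac k{2T}\Big)^T\le e^{3k}.\qquad∎$$

### F. Proof of Lemma V.5

Let $\nu_{i,a}$ be the law of the message of client $i$ on record $a$. Put $\nu_i=\sum_aP_\lambda(a)\nu_{i,a}$ and $\Delta_{i,x}=\nu_{i,x}-\nu_{i,\bot}$. For $A\subseteq C_t$, let $\nu_A$ be the convolution of the $\nu_i$ with $i\in A$, and define
$$H_{A,x}=\frac1N\sum_{i\in A}\Delta_{i,x}*\nu_{A\setminus i}.$$

*Step 1: an information bound.* Let $W$ be the sum of the messages from $A$. The records $X_i$ are independent and $W$ takes at most $2^b$ values, so $\sum_{i\in A}I(X_i;W)\le b\ln2$.

Put $e_{i,a}=\|\nu_{i,a}*\nu_{A\setminus i}-\nu_A\|$. Pinsker's inequality gives $\sum_aP_\lambda(a)e_{i,a}^2\le2I(X_i;W)$. Since $P_\lambda(x)\ge1/N$ and $P_\lambda(\bot)\ge1/2$,
$$\frac1N\sum_x\|\Delta_{i,x}*\nu_{A\setminus i}\|^2\le2\sum_xP_\lambda(x)\big(e_{i,x}^2+e_{i,\bot}^2\big)\le4I(X_i;W).$$
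The Cauchy–Schwarz inequality over $i\in A$ now gives
$$\sum_x\|H_{A,x}\|^2\le3b|A|/N. \tag{7}$$

*Step 2: splitting the batch.* The sum received by aggregator $t$ has complex law $\Sigma(z)$, the convolution over $i\in C_t$ of
$$\nu_i+\tfrac zN\Delta_{i,x}=\tfrac13\nu_i+\tfrac13\nu_i+\tfrac13\big(\nu_i+\tfrac{3z}N\Delta_{i,x}\big).$$
Assign each client in $C_t$ independently and uniformly to one of three sets $A,A',A''$. Let $\Xi$ be the convolution of $\nu_i+\frac{3z}N\Delta_{i,x}$ over $i\in A''$. Differentiate $\Sigma$ by the product rule, and apply the displayed identity to every undifferentiated factor. This yields
$$\Sigma'(z)=3\,\mathbb E[H_{A,x}*\nu_{A'}*\Xi],\qquad\Sigma''(z)=9\,\mathbb E[H_{A,x}*H_{A',x}*\Xi].$$

For $|z|\le\rho$, we have $\|\Xi\|\le(1+6\rho/N)^{2N/T}\le e^{3M/4}\le e^{3k/2}$. The aggregator's map is linear on measures and does not increase norms. Since $A$ and $A'$ have the same law, the Cauchy–Schwarz inequality shows that both $\|Q_{t,x}'(z)\|^2$ and $\|Q_{t,x}''(z)\|$ are at most
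$$\alpha_{t,x}=9e^{3k}\,\mathbb E\|H_{A,x}\|^2.$$
By (7), $\sum_{t,x}\alpha_{t,x}\le27be^{3k}$.

*Step 3: combining the batches.* The product rule and Lemma V.4 give
$$\|\Psi_x''(z)\|\le e^{3k}\Big(\sum_t\alpha_{t,x}+\Big(\sum_t\sqrt{\alpha_{t,x}}\Big)^2\Big)\le2Te^{3k}\sum_t\alpha_{t,x}.$$
Summing over $x$ proves the lemma. ∎

### G. Proof of Lemma V.6

Write $\Psi_x(z)=\sum_n\Psi_{x,n}z^n$. We claim that, for every $\lambda$ and every $n\ge2$,
$$\sum_x\|\Psi_{x,n}\|\le e^{10k}\rho^{-n}. \tag{8}$$

If $B=d$, then Cauchy's estimate and Lemma V.4 bound the sum by $de^{3k}\rho^{-n}$, and $d\le e^k$. This case includes interactive protocols.

If $B=b$, then Cauchy's estimate and Lemma V.5 bound the sum by $54bTe^{6k}\rho^{2-n}$. Here $bT\le e^k$ and $\rho^2\le T^2k^2/64\le e^{3k}/64$. This proves (8).

For $\tau\in[0,1]$, let $\bar\Psi(\tau)$ be the law of the view when the $\lambda_x$ are drawn independently from $(1-\tau)\mu_0+\tau\mu_1$. With $\lambda$ drawn in this way,
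$$\bar\Psi'(\tau)=\mathbb E_\lambda\sum_x\int\Psi_x(v-\lambda_x)\,d(\mu_1-\mu_0)(v).$$
The terms of degree at most $L$ integrate to zero. Since $|v-\lambda_x|\le\rho/2$, (8) gives
$$\|\bar\Psi'(\tau)\|\le2e^{10k}\sum_{n>L}2^{-n}\le2e^{-k}.$$
Integrating over $\tau$ completes the proof. ∎

### H. Proof of Lemma V.7

*Part (a).* Let $F(\vartheta)=\sum_nF_ne^{\mathrm in\vartheta}$ be the Fejér kernel with $F_n=\max\{0,1-|n|/(2L)\}$. It is nonnegative. Put $K=3L$ and $\vartheta_l=\pi l/K$ for $0\le l<2K$. Let $\mu_0$ place mass $F(\vartheta_l)/K$ at $1+R\sin^2(\vartheta_l/2)$ for each even $l$. Define $\mu_1$ in the same way using odd $l$.

The average of $e^{\mathrm in\vartheta_l}$ over either parity class vanishes unless $K$ divides $n$. In that case it equals $1$ for even $l$ and $(-1)^{n/K}$ for odd $l$. A polynomial of degree at most $L$ in $\sin^2(\vartheta/2)$, multiplied by $F$, has trigonometric degree below $K$. So $\mu_0$ and $\mu_1$ are probability measures with the same first $L$ moments.

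For $\lambda=1+R\sin^2(\vartheta/2)$, we have
$$(1-q\lambda/N)^N=(1-q/N)^N\,\mathbb Ee^{\mathrm iS\vartheta}.$$
Here $S$ is a sum of $N$ independent steps. Each step equals $+1$ or $-1$ with probability $qR/(4(N-q))$ apiece, and equals $0$ otherwise. Since $F_n\ge1/2$ for $|n|\le L$,
$$\begin{aligned}\int(1-q\lambda/N)^N\,d(\mu_0-\mu_1)&=2(1-q/N)^N\sum_nF_n\Pr[S+n\equiv K\bmod2K]\\&\ge(1-q)\Pr[2L\le S\le4L].\end{aligned} \tag{9}$$

Let $q\in[\frac14,\frac12]$. The number $V$ of nonzero steps is binomial, with mean in $[R/8,R/2]$. By Chebyshev's inequality, $V\in[R/16,R]$ with probability at least $1/2$. On this event $V\ge4L$, so at least $L$ values in $[2L,4L]$ are feasible for $S$. By (T3) and $R\le L^2$,
$$\Pr[2L\le S\le4L]\ge\frac L{2\sqrt{2R}}\,e^{-256L^2/R}\ge\frac13e^{-256/s}.$$

By Fact IV.1, $\int g\,d(\mu_1-\mu_0)$ is the integral of the left side of (9) against $\omega(q)\,dq$. The integrand is nonnegative, and $\omega\ge1$ on $[\frac14,\frac12]$. This gives (a).

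*Part (b).* Let $E^*$ be the uniform distance from $g$ to the polynomials of degree at most $L$ on $[1,1+R]$. By (T1), it suffices to show that $2E^*\ge\ln(s/\ln s)-O(1)$. We may assume $E^*\le\ln s$.

Jensen's inequality and the bound $\mathbb E[1/(1+{\rm Bin}(N,\lambda/N))]\le1/\lambda$ give $\ln\lambda\le g(\lambda)\le\ln(1+\lambda)$. So some polynomial $f_1$ of degree at most $L$ satisfies $|f_1(v)-\ln(1+v)|\le E^*+1$ on $[0,R]$.

Next, put $v=R\sin^2(\vartheta/2)$ and $a=1-1/L$. Then
$$\ln\frac{s+4av}R=\ln|1-ae^{\mathrm i\vartheta}|^2=-2\sum_{n\ge1}\frac{a^n}n\cos n\vartheta.$$
The terms with $n>L$ contribute at most $2$ in absolute value, and $2\le4a\le4$. So some polynomial $f_2$ of degree at most $L$ satisfies $|f_2(v)-\ln(s+v)|=O(1)$ on $[0,R]$.

The difference $f=f_1-f_2$ is $O(\ln s)$ on $[0,R]$. By (T2), $|f'|=O((\ln s)/s)$, so $f(s/\ln s)-f(0)=O(1)$. The two approximations also give
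$$f(s/\ln s)-f(0)\ge\ln(s/\ln s)-2E^*-O(1).$$
Comparing these bounds proves (b). ∎

### I. Proof of Theorem V.1

Clipping $\hat D$ to $[0,\ln(1+N)]$ does not increase its error. By Chernoff's bound, some batch exceeds $2N/T$ clients with probability at most $Te^{-N/(3T)}\le e^{-k}$.

Take priors from Lemma V.7, and let $\mathbb E_0,\mathbb E_1$ denote expectation in the two experiments. By Lemma V.6,
$$|\mathbb E_0\hat D-\mathbb E_1\hat D|\le2e^{-k}\ln(1+N).$$
Given $\lambda$, each count $h(x)$ has law ${\rm Bin}(N,\lambda_x/N)$. The filler contributes at most $\ln(1+N)/d$ to (3), and $\Gamma\le\ln(1+N)$. Hence
$$|\mathbb E_0D-\mathbb E_1D|\ge\Gamma-2\ln(1+N)/d.$$
Both $e^{-k}$ and $1/d$ are at most $1/B$. So in one of the two experiments the error is at least $\Gamma/2-O(\ln N/B)$.

It remains to choose $R$. Note that $L\ge64$, and that $R_0/L^2=\sigma k^2/(32L^2)$ is within a constant factor of $\sigma$.

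For the first bound, suppose $R_0\ge64L$ and apply Lemma V.7(a) with $R=\min\{R_0,L^2\}$. If instead $R_0<64L$, then $\sigma=O(1/k)$. In that case $ce^{-C/\sigma}\le e^{-k}\le1/B$ for suitable constants, and the bound is trivial.

For the second bound, apply Lemma V.7(b) with $R=R_0$ when $R_0\ge3L^2$. Otherwise $\sigma=O(1)$, and the bound is trivial for large enough $C$. ∎

### J. Proof of Corollary V.3

By Theorem IV.6, and Theorem V.1 at $k=2\ln B$, the error $\mathcal E$ tends to zero exactly when $\sigma=\sigma(\ln B)$ does. Likewise, $\mathcal E$ is bounded exactly when $\sigma$ is.

Regard $\sigma$ as a function of a real variable $T$. Put $a=1/(\varepsilon^2\ln B)$ and $\ell=\ln(1+a)$. At $T=T^*$ we have $\sigma=\ln(1+\sqrt{a\ell})/\ell$. Since $a/(1+a)\le\ell\le a$,
$$\sqrt{1+a}\le1+\sqrt{a\ell}\le1+a.$$
So $\sigma\in[\frac12,1]$ at $T=T^*$.

By (1), $\sigma/\sqrt T$ increases with $T$ and $\sigma/T$ decreases. Writing $u=T/T^*$, we obtain
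$$\tfrac12\min\{u,\sqrt u\}\le\sigma\le\max\{u,\sqrt u\},$$
which proves both claims. ∎
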